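\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\view}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Private Summation from Shuffled Shamir Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The protocol of Ishai et al.\ (FOCS 2006) computes a sum securely by sending additive shares of each input through a shuffler. Balle et al.\ (CCS 2020) showed that it works with a constant number of parallel shufflers, each carrying one share per user, and obtained differentially private summation with constant error. A single faulty shuffler, however, destroys the output. We ask whether the additive shares can be replaced by Shamir shares, whose redundancy would correct such faults.

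For $n$ users, any constant number $m$ of shufflers, and polynomials of degree $t$ over a prime field of size $q$, we determine the statistical security of the resulting protocol up to a constant factor. If $t\le m/2$ it is insecure for every $n$. If $t>m/2$ and $1\le b<t$ shufflers collude with the analyzer, the best distinguishing advantage is $\Theta(\min\{1,\sqrt\eta\})$, where $\eta=\max\{q/n^{t-b},\,q^{m-t}/n^{m-b-1}\}$. The same formula holds for every linear threshold scheme. The proof expresses the second moment of the analyzer's view in terms of a high moment of a Gaussian chaos.

As a consequence, private real summation with constant error and $\delta=1/\mathrm{poly}(n)$ can withstand $b$ malicious shufflers using $4b+O(1)$ shufflers and one message per user to each. At the field size used for this task, no linear threshold scheme improves the factor $4$.
\end{abstract}

\section{Introduction}

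The shuffle model of differential privacy places an anonymizing channel between a set of users and an untrusted analyzer~\cite{prochlo,erlingsson,cheu}. Its standard benchmark is real summation, where each of $n$ users holds a number in $[0,1]$. With one message per user the optimal mean squared error (MSE) is $\Theta(n^{1/3})$~\cite{blanket}. With a constant number of messages it is $O(1)$, as in the central model~\cite{bbgn,gmpv}.

The constant-error protocols of~\cite{bbgn,gmpv} rest on a secure summation protocol of Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{ikos}, known as the \emph{IKOS protocol}. Every user splits an element of $\mathbb{Z}_q$ into $m$ random additive shares, and the shuffled shares reveal almost nothing beyond the total. Balle, Bell, Gasc\'on and Nissim~\cite{bbgn} proved this for $m$ \emph{parallel} shufflers, the $j$th of which handles only the $j$th share of each user. They observed that this arrangement spreads trust, since no shuffler sees all the messages of a user.

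It does not spread the trust needed for correctness. If any shuffler loses one message, the output is uniformly random, and a malicious shuffler can shift the output by any amount. Secret sharing offers a familiar remedy. Let each user send the values of a random polynomial of degree $t<m-1$ whose constant term is the input~\cite{shamir}. The totals of the $m$ shufflers then form a Reed--Solomon codeword, and errors can be corrected~\cite{ms}.

The difficulty is that the same redundancy works against the shuffle. Any $m$ field elements are the additive shares of something, but only a $q^{-(m-t-1)}$ fraction of $m$-tuples are Shamir shares. The analyzer receives every share and can test which of them fit together. This leads to the question we study, which to our knowledge has not been considered before: \emph{do shuffled Shamir shares reveal only the sum?}

\subsection{Our Contributions}

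Our first contribution is an answer to this question for every constant $m$. There are two obstacles to security. One is algebraic: when $t\le m/2$, the sums of the squares of the shares leak information, however many users take part. The other is statistical: when $q$ is large, the analyzer learns something by counting the tuples of messages that form a sharing of zero. We prove that these are the only obstacles. For $t>m/2$ no attack beats a counting attack by more than a constant factor (Theorem~\ref{thm:main}). Without corruptions, the advantage tends to zero exactly when
\[
t>m/2\qquad\text{and}\qquad q^{m-t}=o(n^{m-2})\enspace.
\]
Thus shuffling requires a degree \emph{above} $m/2$, whereas multiplying shared secrets in secure computation requires a degree below $m/2$~\cite{bgw}.

Our second contribution is a private real summation protocol with MSE $2/\epsilon^2+O(1)$ that keeps both its privacy and its accuracy when $b$ shufflers behave arbitrarily (Theorem~\ref{thm:dp}). For $\delta=O(n^{-\nu})$ it uses $4b+\lceil 2\nu+5/2\rceil$ shufflers. The costs of resilience and of a small $\delta$ are added, whereas repeating the IKOS protocol multiplies them.

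The constants in these results depend on $m$ in an unspecified way. Our third contribution is an elementary bound with a weaker exponent and explicit constants, valid for all $m$ (Theorem~\ref{thm:explicit}). For example, $10^6$ users can add $64$-bit numbers with statistical security $2^{-80}$ using $26$ shufflers, any one of which may be malicious.

\subsection{Related Work}

The closest works are the analyses of additive sharing, the case $t=m-1$, by Balle et al.~\cite{bbgn} and by Ghazi, Manurangsi, Pagh and Velingker~\cite{gmpv}. Like them, we compare the view with a uniform distribution through a second moment. For additive shares this moment is governed by the connected components of a random graph~\cite{bbgn}, or by a combinatorial description of the rank of a random matrix~\cite{gmpv}. Both arguments use the fact that the shares of a user satisfy a single linear equation. In this case Theorem~\ref{thm:main} shows that the bound $\sqrt{q(e/n)^{m-2}}$ of~\cite{bbgn} has the right order. Ghazi et al.\ also prove lower bounds, one of them by testing whether a random tuple of messages sums to zero. Our attack aggregates such tests over all tuples.

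Later work reduced the expected number of messages to $1+o(1)$~\cite{gkmps} and analyzed the IKOS protocol under non-uniform permutations~\cite{imperfect,without}. These analyses assume that the shuffled messages arrive intact. Shuffled polynomial or additive shares also appear in private information retrieval~\cite{ikos,iklm}, where the purpose is to hide queries. Shuffling Shamir-shared data in secure computation (see e.g.~\cite{slide}) is a different problem, in which the secrets are permuted and their shares stay aligned. If the intermediaries can add the shares they receive, robust summation is classical~\cite{bgw}. Our shufflers only permute messages, which may be encrypted to the analyzer.

Our main external tool is Lata{\l}a's moment estimate for Gaussian chaoses~\cite{latala}. Sorting Fourier coefficients by the multiplicities of their entries, with nearly constant ones treated separately, is an idea we know from Eberhard, Manners and Mrazovi\'c~\cite{emm}. Applying Cauchy--Schwarz to two information sets of the dual code, as we do in~\eqref{eq:cs}, is the method of Benhamouda et al.~\cite{bdir} for local leakage resilience.

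\section{The Shuffle Model with Corrupted Shufflers}

\subsection{Parallel Shufflers}

We use the model of~\cite{bbgn}. User $i\in[n]$ applies a local randomizer to an input $x_i$ and obtains $m$ messages, which form row $i$ of an $n\times m$ array $Y$. Shuffler $j$ applies an independent uniform permutation to column $j$ and forwards the result to the analyzer.

We allow a set $B$ of $b$ shufflers to be corrupted. They see who sent each of their messages and may output anything. \emph{Accuracy} must hold for an honest analyzer, who does not know $B$, whatever they output. \emph{Privacy} must hold when they collude with the analyzer. Everything this coalition sees is a post-processing of the \emph{view} $\view_B(\vec x)$, the array obtained from $Y$ by shuffling only the columns outside $B$. We call these $h=m-b$ columns \emph{honest}.

A protocol is $(\epsilon,\delta)$-DP against $b$ corruptions if
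$\Pr[\view_B(\vec x)\in E]\le e^\epsilon\Pr[\view_B(\vec x')\in E]+\delta$
for every such $B$, every event $E$, and all inputs differing in one coordinate. For exact summation, security is measured by the \emph{advantage}
\[
\Delta_b=\max\Big\{\TV\big(\view_B(\vec x),\view_B(\vec x')\big)\;:\;|B|=b,\ \sum_i x_i=\sum_i x_i'\Big\}\enspace,
\]
where $\TV$ is total variation distance. Worst-case statistical security with parameter $\sigma$ means $\Delta_b\le2^{-\sigma}$.

\subsection{Threshold Schemes}

Throughout, $n\ge2$, $2\le t<m$, $q>m$ is prime, and $\F=\mathbb{Z}_q$. We write $r=m-t$. A linear code of dimension $k$ is \emph{MDS} if any $k$ coordinates determine the codeword.

\begin{definition}
A \emph{linear threshold scheme} of degree $t$ consists of an MDS code $C\subset\F^m$ of dimension $t$ and a vector $v$ such that $C+\F v$ is MDS of dimension $t+1$. A sharing of $x\in\F$ is a uniform element of $xv+C$.
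\end{definition}

Additive sharing has $t=m-1$. In Shamir's scheme, with distinct nonzero points $\alpha_1,\ldots,\alpha_m$, we have $v=(1,\ldots,1)$ and $C=\{(f(\alpha_j))_j:\deg f\le t,\ f(0)=0\}$.

The dual code $D=C^\perp$ is MDS of dimension $r$. In particular, its nonzero words have weight at least $t+1$, and its words supported within any given $t+k$ coordinates form an MDS code of dimension $k$.

Constants in asymptotic notation depend only on $m$.

\section{Summation from Shuffled Threshold Shares}

The protocol is as follows. Each user samples a sharing of their input and sends the $j$th share to shuffler $j$. The analyzer adds up the messages from each shuffler. In the absence of faults the $m$ totals form a word of $(\sum_ix_i)v+C$. The analyzer decodes to the nearest word of $C+\F v$ and outputs the coefficient of $v$. Since this code has minimum distance $r$, the output is exactly $\sum_i x_i$ whenever $2b<r$. It remains so if up to $r-1-2b$ further shufflers lose messages, as their totals can be treated as erasures.

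\subsection{Our Results}

We begin with the algebraic obstacle. Proofs not given in the text are in the appendices.

\begin{theorem}\label{thm:squares}
For Shamir's scheme with $t\le m/2$ we have $\Delta_0\ge1-1/q$. If $t<m/2$, the view moreover determines $\sum_ix_i^2$.
\end{theorem}

For the remaining degrees, define $\eta_0=\eta_1$ and, for $b\ge1$,
\begin{equation}\label{eq:eta}
\eta_b=\max\Big\{\frac{q}{n^{t-b}},\ \frac{q^{r}}{n^{m-b-1}}\Big\}=\max_{1\le k\le r}\frac{q^k}{n^{t-b+k-1}}\enspace.
\end{equation}

\begin{theorem}[Tight security]\label{thm:main}
For every linear threshold scheme with $t>m/2$ and every $0\le b<t$,
\[
\Delta_b=\Theta\big(\min\{1,\sqrt{\eta_b}\}\big)\enspace.
\]
Furthermore, for fixed $m$, $\Delta_b\to1$ when $n\to\infty$ and $\eta_b\to\infty$.
\end{theorem}

The formula has a simple interpretation. Take the corrupted shares of one user together with one message from each honest shuffler. Of the $n^{h+1}$ such tuples, about $n^{h+1}/q^r$ are sharings of zero by chance. If all inputs are zero there are $n$ more. The ratio of this excess to the square root of the chance count is $\sqrt{q^r/n^{m-b-1}}$. The same count on only $t+1$ columns gives the other term of~\eqref{eq:eta}. The equality $\eta_0=\eta_1$ extends the observation of~\cite{bbgn} that one share can be left unshuffled.

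The next bound is meant for concrete parameters and for growing $m$.

\begin{theorem}[Explicit security]\label{thm:explicit}
Let $n\ge3$, $\sigma>0$ and $\gamma=\max\{1,\log(4q)/\log(n/e)\}$. Every linear threshold scheme has $\Delta_b\le2^{-\sigma}$ provided that
\[
m\ \ge\ b+(2+\gamma)r+\frac{2\sigma+r}{\log_2n}\enspace.
\]
\end{theorem}

\subsection{Proof Outline}

We now derive Theorem~\ref{thm:main} from lemmas proved in the appendices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Lemma~\ref{lem:lower}. For the upper bound, $\Delta_0\le\Delta_1$ lets us assume $b\ge1$. We may also assume that $\eta=\eta_b$ is at most a small constant $\kappa=\kappa(m)$, since otherwise the bound is trivial. As $\eta\ge qn^{-m}$, this implies that $n$ is large and $q\le n^m$.

Let $U_z$ be uniform over the arrays whose rows add up to an element of $zv+C$, where $z=\sum_ix_i$. Lemma~\ref{lem:fourier} bounds the $\chi^2$-divergence of the view from $U_z$ by $q^{-r}Z$. Here $Z$ is a weighted count of the non-constant arrays with all rows in $D$. We split these arrays according to whether every honest column is nearly constant. Those for which this holds contribute $O(q^r\eta)$ by Lemma~\ref{lem:sparse}. The others contribute $e^{-\Omega(n)}=O(\eta)$ by Lemma~\ref{lem:dense}. Hence
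\begin{equation}\label{eq:chi}
\chi^2\big(\view_B(\vec x)\,\|\,U_z\big)=O(\eta)\qquad\text{whenever }\eta\le\kappa\enspace.
\end{equation}
The bound follows from $\TV\le\frac12\sqrt{\chi^2}$ and the triangle inequality.
\end{proof}

\section{Private Summation with Malicious Shufflers}

We now apply the reduction from private to secure summation of~\cite[Section 5]{bbgn}. We repeat the argument in order to account for corruptions and for a prime modulus.

\begin{theorem}\label{thm:dp}
Let $b\ge1$, $m\ge4b+3$, $n\ge m$ and $0<\epsilon\le1$. There is a real summation protocol in which each user sends one message of $\frac32\log_2n+O(1)$ bits to each of $m$ shufflers, and which against $b$ corruptions is $(\epsilon,\delta)$-DP and satisfies
\[
\delta=O\big(n^{-(m-4b-5/2)/2}\big)\enspace,\qquad
\mathrm{MSE}\le\frac2{\epsilon^2}+\frac14+50n^2e^{-\epsilon n}\enspace.
\]
\end{theorem}

\begin{proof}
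Let $p=\lceil\sqrt n\rceil$ and take a prime $q\in[3np,6np]$. User $i$ rounds $px_i$ without bias to an adjacent integer and adds the difference of two independent P\'olya$(1/n,e^{-\epsilon/p})$ variables. The total noise $L$ satisfies $\Pr[L=k]\propto e^{-\epsilon|k|/p}$~\cite{gx}, so the noisy total $S$ is $\epsilon$-DP. The users sum their noisy values modulo $q$ using Shamir's scheme with $r=2b+1$. The analyzer lifts the result to $[-np,q-np)$ and divides by $p$.

Decoding always yields $S\bmod q$. If $|L|<np$ the output is $S/p$, an unbiased estimate of variance at most $2/\epsilon^2+n/(4p^2)$. The complementary event has probability at most $2e^{-\epsilon n}$, and the error never exceeds $5n$. This gives the MSE.

Since $m\ge2r+1$, we have $t>m/2$ and $b<t$. Since $q\ge n$, we have $\eta_b=q^{2b+1}/n^{m-b-1}=O(n^{4b+5/2-m})$. Conditioning on the noisy values shows that the view is within distance $\Delta_b$ of $\view_B(S,0,\ldots,0)$, which is a post-processing of $S$. The protocol is therefore $(\epsilon,(1+e^\epsilon)\Delta_b)$-DP, and Theorem~\ref{thm:main} bounds $\Delta_b$.
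\end{proof}

At $q\approx n^{3/2}$ the algebraic and the statistical obstacle disappear at the same value $m=4b+3$. As a result, another choice of code cannot help.

\begin{theorem}\label{thm:optimal}
Let $b\ge1$, $m\le4b+2$ and $q\ge n^{3/2}$. For every linear threshold scheme, either $\Delta_b=\Omega(1)$, or for every analyzer there is an input on which $b$ corrupted shufflers make the output wrong with probability at least $1/2$.
\end{theorem}

\section{Numerical Comparison}

The direct way to make the IKOS protocol resilient is to run copies of it on disjoint groups of shufflers and then vote or decode. One corruption spoils a whole copy, so this takes at least $2b+1$ copies. Table~\ref{tab:numbers} compares that count, using the bound of~\cite{bbgn} for each copy, with Shamir's scheme for $r=2b+1$.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|l|cccc}
Setting & Protocol & $b=0$ & $b=1$ & $b=2$ & $b=5$\\ \hline
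$q=\Theta(n^{3/2})$, $\Delta_b=O(n^{-2})$ & Copies of IKOS & 8 & $\ge24$ & $\ge40$ & $\ge88$\\
 & Theorem~\ref{thm:main} & 8 & 11 & 15 & 27\\ \hline
$n=10^6$, $q\approx2^{64}$, $\sigma=80$ & Copies of IKOS & 15 & $\ge45$ & $\ge75$ & $\ge165$\\
 & Theorem~\ref{thm:explicit} & 14 & 26 & 39 & 75
\end{tabular}
\caption{Number of shufflers, and of messages per user, used to withstand $b$ corruptions.}
\label{tab:numbers}
\end{center}
\end{table}

\section{Discussion}

Shuffling hides threshold shares even when almost half of them are redundant, and this lets parallel shufflers share the responsibility for correctness as well as for privacy. Some questions remain.

\emph{Beyond one quarter.} Theorem~\ref{thm:optimal} concerns linear threshold schemes over large fields and is not a lower bound for all protocols. Theorem~\ref{thm:squares} uses the multiplicative structure of polynomials. We do not know which other schemes with $t\le m/2$ are secure when $q$ is small.

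\emph{Growing $m$.} The exponent in Theorem~\ref{thm:explicit} is weaker than the one in Theorem~\ref{thm:main}. Obtaining the sharp exponent with good constants would reduce the last row of Table~\ref{tab:numbers}.

\emph{Dishonest users.} We assume that users follow the protocol. As in the IKOS protocol, a user who does not can shift the result arbitrarily.

\begin{thebibliography}{99}\small
\bibitem{without} B.~Balle, J.~Bell, A.~Gasc\'on. Amplification by shuffling without shuffling. CCS 2023.
\bibitem{blanket} B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
\bibitem{bbgn} B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim. Private summation in the multi-message shuffle model. CCS 2020. arXiv:2002.00817.
\bibitem{bdir} F.~Benhamouda, A.~Degwekar, Y.~Ishai, T.~Rabin. On the local leakage resilience of linear secret sharing schemes. CRYPTO 2018.
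\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
\bibitem{prochlo} A.~Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
\bibitem{cheu} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, M.~Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
\bibitem{emm} S.~Eberhard, F.~Manners, R.~Mrazovi\'c. Additive triples of bijections, or the toroidal semiqueens problem. J.~Eur.\ Math.\ Soc.\ 21, 2019.
\bibitem{erlingsson} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.
\bibitem{slide} J.~Gao, M.~Xie, Y.~Zhang, S.~Zhong. SLIDE: Shuffle Shamir secret shares uniformly with linear online communication and guaranteed output delivery. arXiv:2608.27129, 2026.
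\bibitem{imperfect} B.~Ghazi, R.~Kumar, P.~Manurangsi, J.~Nelson, S.~Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.
\bibitem{gkmps} B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, A.~Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. ICML 2021.
\bibitem{gmpv} B.~Ghazi, P.~Manurangsi, R.~Pagh, A.~Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020. arXiv:1909.11073.
\bibitem{gx} S.~Goryczka, L.~Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. IEEE Trans.\ Dependable Secure Comput.\ 14, 2017.
\bibitem{iklm} Y.~Ishai, M.~Kelkar, D.~Lee, Y.~Ma. Information-theoretic single-server PIR in the shuffle model. ITC 2024.
\bibitem{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, A.~Sahai. Cryptography from anonymity. FOCS 2006.
\bibitem{latala} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. Ann.\ Probab.\ 34(6):2315--2331, 2006.
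\bibitem{ms} R.~McEliece, D.~Sarwate. On sharing secrets and Reed--Solomon codes. Commun.\ ACM 24, 1981.
\bibitem{shamir} A.~Shamir. How to share a secret. Commun.\ ACM 22, 1979.
\end{thebibliography}

\appendix

\section{Reduction to the Dual Code}

Let $\omega(z)=\exp(2\pi\mathrm{i}z/q)$, and let $D^n$ be the set of $n\times m$ arrays with all rows in $D$. An array is \emph{constant} if all its rows are equal. The \emph{orbit} $\mathcal O(A)$ of an array $A$ is the set of arrays obtained by permuting the entries within each honest column. For a sharing $y$ of $x$ and any $a\in\F^m$ we have
\begin{equation}\label{eq:char}
\Ex\,\omega(\ip ay)=\one[a\in D]\ \omega(x\ip av)\enspace.
\end{equation}

\begin{lemma}\label{lem:fourier}
For every $B$ and every $\vec x$ with sum $z$ we have $\chi^2(\view_B(\vec x)\|U_z)\le q^{-r}Z$, where
\[
Z=\sum_{A\in D^n\ \text{non-constant}}\frac{|\mathcal O(A)\cap D^n|}{|\mathcal O(A)|}\enspace.
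\]
Consequently $\Delta_b^2\le\max_{|B|=b}q^{-r}Z$.
\end{lemma}

\begin{proof}
For a random array $X$ put $\widehat X(A)=\Ex\,\omega(\ip AX)$, and let $V=\view_B(\vec x)$. The coefficient $\widehat V(A)$ is the average of $\widehat Y$ over $\mathcal O(A)$. By~\eqref{eq:char}, $|\widehat V(A)|\le|\mathcal O(A)\cap D^n|/|\mathcal O(A)|$.

The array $U_z$ is uniform on an affine subspace of size $q^{nm-r}$, which also supports $V$. The characters that are constant on this subspace are given by the constant arrays in $D^n$. On these arrays $\widehat V=\widehat U_z$, and on all others $\widehat U_z=0$. By Parseval's identity,
\[
\chi^2(V\|U_z)=q^{-r}\sum_A|\widehat V(A)-\widehat U_z(A)|^2\le q^{-r}\sum_{\mathcal O}\frac{|\mathcal O\cap D^n|^2}{|\mathcal O|}=q^{-r}Z\enspace,
\]
where $\mathcal O$ ranges over the orbits of non-constant arrays.
\end{proof}

\section{Proof of the Sharp Upper Bound}\label{app:upper}

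In this appendix $t>m/2$, $1\le b<t$, and $\eta=\eta_b\le\kappa$ for a sufficiently small $\kappa=\kappa(m)$. Note that $m\ge2r+1$ and $h\ge r+1$.

\subsection{Reduction to a Gaussian chaos}\label{app:blocks}

Group the coordinates into \emph{blocks}: block $0$ is $B$, and blocks $1,\ldots,h$ are the single honest coordinates. Write $a_{(j)}$ for the restriction of $a\in\F^m$ to block $j$. If $w$ blocks together contain $t+k$ coordinates, where $k\ge1$, then by~\eqref{eq:eta}
\begin{equation}\label{eq:blocks}
w\ge t+k-b+1\ge k+2\qquad\text{and}\qquad q^kn^{-w}\le\eta/n^2\enspace.
\end{equation}

The \emph{type} of an array is $\tau=(\tau_0,\ldots,\tau_h)$, where $\tau_j(u)$ is the number of rows $a$ with $a_{(j)}=u$. Put $\tau_j!=\prod_u\tau_j(u)!$, $\tau!=\prod_j\tau_j!$ and $M_j=n!/\tau_j!$. Let $N(\tau)$ be the number of arrays of type $\tau$ in $D^n$.

The arrays of type $\tau$ form $M_0$ orbits, each of size $M_1\cdots M_h$. Since $D^n$ is invariant under permutations of the rows, each of these orbits contains $N(\tau)/M_0$ elements of $D^n$. Thus $Z$ is the sum, over the types of non-constant arrays, of
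\[
W(\tau)=\frac{N(\tau)^2}{M_0M_1\cdots M_h}=\frac{N(\tau)^2\,\tau!}{n!^{\,h+1}}\enspace.
\]

For each block $j$ and each value $u$, let $g_j(u)$ be an independent standard complex Gaussian. Its squared modulus is exponential with mean one, and its phase is uniform and independent of the modulus. The monomials $g^\tau=\prod_{j,u}g_j(u)^{\tau_j(u)}$ are orthogonal, even conditionally on all the moduli, and $\Ex|g^\tau|^2=\tau!$. Define the multilinear form
\[
\Lambda(g)=\sum_{a\in D}\prod_{j=0}^hg_j(a_{(j)})\enspace.
\]
Then $\Lambda(g)^n=\sum_\tau N(\tau)g^\tau$, and therefore $\Ex|\Lambda(g)|^{2n}=n!^{\,h+1}\sum_\tau W(\tau)$.

We use the following result. For a real tensor $H$ of order $w$ and a partition $\mathcal P$ of its $w$ indices, let $\|H\|_{\mathcal P}$ be the supremum of $\sum_{\mathbf i}H_{\mathbf i}\prod_{I\in\mathcal P}f_I(\mathbf i_I)$ over vectors $f_I$ of Euclidean norm at most one.

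\begin{theorem}[{\cite[Theorem 1]{latala}}]\label{thm:latala}
For independent standard real Gaussians $G^{(j)}_i$ and $p\ge2$,
\[
\Big\|\sum_{\mathbf i}H_{\mathbf i}\,G^{(1)}_{i_1}\cdots G^{(w)}_{i_w}\Big\|_{L^p}\le C_w\sum_{\mathcal P}p^{|\mathcal P|/2}\|H\|_{\mathcal P}\enspace,
\]
where $C_w$ depends only on $w$.
\end{theorem}

Expanding into real and imaginary parts gives the same bound for complex Gaussians, with another constant.

\begin{lemma}\label{lem:chaos}
Let $S$ be a subset of an MDS code over $\F$ of dimension $k\ge1$ and length between $2k$ and $m$, whose coordinates are grouped into $w\ge k+1$ blocks. For every integer $s\ge1$,
\[
\Big\|\sum_{a\in S}\prod_jg_j(a_{(j)})\Big\|_{L^{2s}}^2=O(sq^k+s^w)\enspace.
\]
\end{lemma}

\begin{proof}
Let $H$ be the indicator tensor of $S$, let $\mathcal P$ have $\ell$ parts, and put $d=\min\{\ell-1,k\}$. We claim that $\|H\|_{\mathcal P}^2\le q^{k-d}$. For $\ell=1$ this says $|S|\le q^k$.

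For $\ell\ge2$ we first divide the parts into two groups with at least $d$ coordinates each. Merge parts until $d+1$ remain. Their sizes add up to at least $2d$, so we can give each part a positive integer weight, at most its size, with total weight exactly $2d$. By the pigeonhole principle on prefix sums, some nonempty subfamily of the first $d$ parts has weight divisible by $d$. This weight is less than $2d$, so it equals $d$, as does the weight of the complement.

Now view $H$ as a $0/1$ matrix whose rows are indexed by the values on the smaller group and whose columns are indexed by the values on the larger one. Its operator norm bounds $\|H\|_{\mathcal P}$. The larger group has at least $k$ coordinates, so each column contains at most one $1$. Each row contains at most $q^{k-d}$. This proves the claim.

By Theorem~\ref{thm:latala} the squared norm is $O(\max_{\ell\le w}s^\ell q^{k-d})$. The terms with $\ell\le k+1$ are at most $s\max\{q,s\}^k$, and the others are at most $s^w$.
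\end{proof}

\subsection{Arrays with nearly constant columns}

For a constant $c=c(m)\in(0,1/h)$ chosen in the next proof, call a type \emph{concentrated} if $\max_u\tau_j(u)\ge(1-c)n$ for every $j\ge1$.

\begin{lemma}\label{lem:sparse}
Concentrated types contribute $O(q^r\eta)$ to $Z$.
\end{lemma}

\begin{proof}
In an array of $D^n$ with concentrated type, all but at most $hcn$ rows take the most frequent value in every honest column. As $h\ge r$, these rows equal a single word $a\in D$, which is determined by the type. Subtracting $a$ from every row preserves $W$. It therefore suffices to show that the types with $a=0$ contribute $Z_0=O(\eta)$. Non-constant arrays of these types have between $1$ and $hcn$ nonzero rows.

Let $\tau'$ be $\tau$ with the counts $\tau_j(0)$ omitted, and let $|\tau'|$ be the sum of the remaining counts. Note that $\tau'$ determines $\tau$. The inequality $n(n-1)\cdots(n-k+1)\ge(n/e)^k$ gives $W(\tau)\le N(\tau)^2\,\tau'!\,(e/n)^{|\tau'|}$. Define
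\[
\Gamma=\sum_{a\in D\setminus\{0\}}\ \prod_{j:\,a_{(j)}\ne0}\sqrt{e/n}\;g_j(a_{(j)})\enspace.
\]
For each type under consideration, the coefficient of $g^{\tau'}$ in $\sum_{1\le s\le hcn}\binom ns\Gamma^s$ is $N(\tau)(e/n)^{|\tau'|/2}$. Orthogonality and the triangle inequality give
\[
\sqrt{Z_0}\le\sum_{1\le s\le hcn}\binom ns\|\Gamma\|_{L^{2s}}^s\le\sum_{1\le s\le hcn}\rho_s^{s/2}\enspace,\qquad\text{where }\rho_s=\Big(\frac{en}s\Big)^2\|\Gamma\|_{L^{2s}}^2\enspace.
\]

Split $\Gamma$ according to the set of blocks on which $a$ is nonzero. Suppose this set has $w$ blocks and $t+k$ coordinates. Then $1\le k\le r<t$, and the words concerned lie in an MDS code of dimension $k$ and length $t+k\ge2k$. By Lemma~\ref{lem:chaos} and~\eqref{eq:blocks}, this part of $\Gamma$ has squared norm
\[
O\big(n^{-w}(sq^k+s^w)\big)=O\big(s\eta/n^2+(s/n)^{t-b+2}\big)\qquad\text{for all }s\le n\enspace.
\]
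Hence $\rho_s\le K(\eta+(s/n)^{t-b})$ for a constant $K=K(m)\ge1$ that does not depend on $c$. Take $c=1/(8Km)$ and $\kappa\le1/(8K)$. Then $\rho_s\le1/4$ for $s\le hcn$. Also $\rho_s\le2Ks^m\eta$, because $n^{-(t-b)}\le\eta$. Therefore
\[
\sqrt{Z_0}\le\sum_{s\ge1}2^{1-s}\sqrt{2Ks^m\eta}=O(\sqrt\eta)\enspace.\qedhere
\]
\end{proof}

\subsection{The remaining arrays}

Lemma~\ref{lem:chaos} applied directly to $\Lambda$ only gives $\sum_\tau W(\tau)\le e^{O(n)}$. To remove the exponential factor, we use that lemma for the terms that involve small Gaussians and estimate the remaining term directly.

\begin{lemma}\label{lem:dense}
Types that are not concentrated contribute $e^{-\Omega(n)}$ to $Z$.
\end{lemma}

\begin{proof}
The argument is the same for each honest column, so it suffices to bound the contribution $Z_1$ of the types with $\max_u\tau_1(u)<(1-c)n$. Recall that $n$ is large and $q\le n^m$.

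\emph{Selecting the types.} Let $E$ be the event $\|g_1\|_\infty^2\le(1-c/2)n$. When the Gaussian measure is reweighted by $|g^\tau|^2/\tau!$, the variable $|g_1(u)|^2$ has the Gamma distribution with shape $\tau_1(u)+1$. For the types counted in $Z_1$, a Chernoff bound shows that $E$ then has probability at least $1-qe^{-\Omega(n)}\ge1/2$. Since $E$ depends only on the moduli,
\begin{equation}\label{eq:select}
\Ex\big[|\Lambda(g)|^{2n}\one_E\big]=\sum_\tau N(\tau)^2\,\Ex\big[|g^\tau|^2\one_E\big]\ge\tfrac12\,n!^{\,h+1}Z_1\enspace.
\end{equation}

For $j\ge1$ write $g_j=g_j^++g_j^-$, where $g_j^+$ keeps the entries with $|g_j(u)|^2>\sqrt n$. By multilinearity $\Lambda(g)=R_0+R_1+\cdots+R_h$, where
\[
R_0=\Lambda(g_0,g_1^+,\ldots,g_h^+)\enspace,\qquad R_j=\Lambda(g_0,g_1^+,\ldots,g_{j-1}^+,g_j^-,g_{j+1},\ldots,g_h)\enspace.
\]

\emph{The terms $R_j$ with $j\ge1$.} Truncation keeps the monomials orthogonal and does not increase any modulus. Thus
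\[
\Ex|R_j|^{2n}\le n^{n/2}\sum_\tau N(\tau)^2\prod_{i\ne j}\tau_i!\le n^{n/2}\,\Ex|\Lambda_j|^{2n}\enspace,\qquad\text{where }\Lambda_j=\sum_{a\in D}\prod_{i\ne j}g_i(a_{(i)})\enspace.
\]
The second inequality holds because the coefficients of $\Lambda_j^n$ are the sums of $N(\tau)$ over $\tau_j$. Deleting one honest coordinate from $D$ leaves an MDS code of dimension $r$ and length $m-1\ge2r$, with $h\ge r+1$ blocks. Since $q^r\le\eta n^{h-1}$, Lemma~\ref{lem:chaos} gives $\|\Lambda_j\|_{L^{2n}}^2=O(n^h)$. Hence
\[
\|R_j\|_{L^{2n}}^2=O(n^{h+1/2})=o\big(n!^{(h+1)/n}\big)\enspace.
\]

\emph{The term $R_0$.} Divide the blocks other than block $1$ into a group of $r$ honest coordinates and a group containing the other $m-1-r\ge r$ coordinates. Each group determines a word of $D$. By Cauchy--Schwarz, all vectors $f_0,\ldots,f_h$ satisfy
\begin{equation}\label{eq:cs}
|\Lambda(f_0,\ldots,f_h)|\le\|f_1\|_\infty\prod_{j\ne1}\|f_j\|_2\enspace.
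\end{equation}
Conditionally on $g_1,\ldots,g_h$, the variable $R_0$ is therefore a complex Gaussian of variance at most $\|g_1\|_\infty^2\prod_{j\ge2}\|g_j^+\|_2^2$. It follows that
\[
\Ex\big[|R_0|^{2n}\one_E\big]\le n!\ \Ex\big[\|g_1\|_\infty^{2n}\one_E\big]\prod_{j\ge2}\Ex\|g_j^+\|_2^{2n}\enspace.
\]
The first expectation is at most $q\int_0^{(1-c/2)n}y^ne^{-y}dy\le n!\,e^{-\Omega(n)}$, by a Chernoff bound for the Gamma distribution with shape $n+1$. For the others, use $y^n\le n!\,\lambda^{-n}e^{\lambda y}$ with $\lambda=1-n^{-1/4}$:
\[
\Ex\|g_j^+\|_2^{2n}\le n!\,\lambda^{-n}\Big(1+\frac{e^{-(1-\lambda)\sqrt n}}{1-\lambda}\Big)^q\le n!\,e^{O(n^{3/4})}\enspace.
\]

By the triangle inequality, $\|\Lambda(g)\one_E\|_{L^{2n}}\le(\theta+o(1))\,n!^{(h+1)/(2n)}$ for some $\theta=\theta(m)<1$. Now~\eqref{eq:select} gives $Z_1\le2(\theta+o(1))^{2n}$.
\end{proof}

\section{Attacks}

\subsection{The counting attack}

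\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}, $\Delta_b=\Omega(\min\{1,\sqrt{\eta_b}\})$, and $\Delta_b\to1$ when $n,\eta_b\to\infty$.
\end{lemma}

\begin{proof}
We use the blocks of Appendix~\ref{app:blocks} and note that~\eqref{eq:blocks} holds for any value of $\eta=\eta_b$. Our statistic depends only on the type of the view. For $b=1$ it can therefore be computed from the fully shuffled view, so we may assume $b\ge1$.

If $q<n$, keep only $t+1$ columns, including $B$. This leaves a scheme with $r=1$ and the same $\eta$. We may thus assume that $q\ge n$ or $r=1$. In both cases
\begin{equation}\label{eq:etalow}
\eta=q^r/n^{h-1}\le(q/n)^r\enspace.
\end{equation}

Let $D^*$ be the set of $a\in D$ with $\ip av\ne0$ and no zero coordinate. Since $v\notin C$, the first condition holds for $q^r(1-1/q)$ words, and each coordinate vanishes on at most a $1/q$ fraction of these. As $q>m$, we get $|D^*|=\Theta(q^r)$. Define
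\[
T=\frac1{\sqrt{|D^*|}}\sum_{a\in D^*}\prod_{j=0}^h\phi_j(a_{(j)})\enspace,\qquad\phi_j(u)=\frac1{\sqrt n}\sum_{i=1}^n\omega(\ip u{Y_{i,(j)}})\enspace.
\]
This statistic is real because $D^*=-D^*$.

\emph{Mean.} Expanding the product gives a sum over assignments of blocks to users. Let $I_i$ be the set of coordinates assigned to user $i$. By~\eqref{eq:char}, a term has nonzero mean only if $a\one_{I_i}\in D$ for all $i$, where the product is coordinatewise. Each nonempty $I_i$ then has size greater than $t>m/2$, so one user receives all the blocks. Hence $\Ex T=\sum_i\mu(x_i)$, where
\[
\mu(x)=|D^*|^{-1/2}n^{-(h+1)/2}\sum_{a\in D^*}\omega(x\ip av)\enspace.
\]
We have $n\mu(0)=\Theta(\sqrt\eta)$. Since $D^*$ is invariant under nonzero scalars, $\mu(x)=-\mu(0)/(q-1)$ for $x\ne0$. Let $P$ be the law of $T$ on the all-zero input. Let $Q$ be its law on an input with nonzero entries and sum zero, which exists as $q\ge3$. The means of $P$ and $Q$ differ by $d=\Theta(\sqrt\eta)$.

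\emph{The case $\eta\le\kappa$.} We show that $\Ex T^4=O(1)$ under $U_0$. Any $n-1$ rows of $U_0$ are independent and uniform, and each term of $T^4$ involves at most $4m<n$ rows. So we may compute with a uniform array. Its blocks are independent, and for nonzero $u_1,\ldots,u_4$,
\[
0\le\Ex\prod_{l=1}^4\phi_j(u_l)\le\one[u_1+\cdots+u_4=0]\Big(\frac1n+\sum_{l=2}^4\one[u_1+u_l=0]\Big)\enspace.
\]
Choose one of the four summands for every block. Suppose $1/n$ is chosen for $w$ blocks, and the $l$th indicator is chosen on $m_l$ coordinates. As $q$ is odd, four words $a^1,\ldots,a^4\in D$ with sum zero are determined by the three words $a^1+a^l$. This choice therefore contributes
\[
O\Big(q^{-2r}\,n^{-w}\prod_{l=2}^4q^{\max\{r-m_l,0\}}\Big)
\]
to $\Ex T^4$. If some $m_l\ge r$ this is $O(1)$. Otherwise it is $O(q^kn^{-w})$, where $t+k$ is the number of coordinates in the $w$ blocks. That is $O(1)$ trivially for $k\le0$, and by~\eqref{eq:blocks} for $k\ge1$.

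Let $f$ be the density of $P-Q$ with respect to the law of $T$ under $U_0$, and take norms with respect to that law. By~\eqref{eq:chi} and data processing, $\|f\|_2=O(\sqrt\eta)$. H\"older's inequality gives $d\le\|T\|_4\|f\|_1^{1/2}\|f\|_2^{1/2}$. Hence $2\TV(P,Q)=\|f\|_1=\Omega(\sqrt\eta)$.

\emph{The case $\eta>\kappa$.} We show that on every input
\begin{equation}\label{eq:var}
\Var[T]\le1+O(\eta/n+\eta n/q)\enspace.
\end{equation}
A term of $T^2$ is given by $a,a'\in D^*$ and two assignments $(I_i)$, $(I_i')$. Its mean has modulus $|D^*|^{-1}n^{-h-1}$ if
\begin{equation}\label{eq:cond}
a\one_{I_i}+a'\one_{I_i'}\in D\qquad\text{for all }i\enspace,
\end{equation}
and is zero otherwise. Call user $i$ \emph{large} if $|I_i\cup I_i'|>t$. The number $k$ of large users is at most $3$. For every other user,~\eqref{eq:cond} forces $I_i=I_i'$ and $a+a'=0$ on $I_i$. Let $J$ be the union of these sets $I_i$. The terms with $k=0$ have $a'=-a$ and equal assignments, so they contribute at most $1$.

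Fix a pair of assignments with $k\ge1$, up to renaming users. There are $O(1)$ such patterns, and each arises from at most $n^{k+|J|}$ pairs of assignments. We have $|J|\le r-1$, so the space $\mathcal L=\{(a,a')\in D^2:a+a'=0\text{ on }J\}$ has dimension $2r-|J|$. Either $q\ge n$, or $r=1$ and $J=\emptyset$. The pattern thus contributes
\[
O\big(q^rn^{k-h-1}(n/q)^{|J|}\big)=O(\eta n^{k-2})\enspace.
\]
For $k=1$ this is $O(\eta/n)$. If the linear conditions~\eqref{eq:cond} fail somewhere on $\mathcal L$, we gain a factor $1/q$ and the contribution is $O(\eta n/q)$.

It remains to consider $k\ge2$ with~\eqref{eq:cond} holding on all of $\mathcal L$. Taking $a'=-a$ shows that multiplication by $\one_{I_i}-\one_{I_i'}$ maps $D$ into itself. Every set of $t+1$ coordinates is the support of a word of $D$ that is unique up to scaling, so this multiplier is constant. Thus $I_i=I_i'$ or $\{I_i,I_i'\}=\{[m],\emptyset\}$. A large user with $I_i=I_i'$ leaves fewer than $t$ coordinates for the others, contradicting $k\ge2$. So the two assignments give all blocks to two distinct users. These terms add up to $\sum_{i\ne i'}\mu(x_i)\mu(x_{i'})\le(\Ex T)^2$, which proves~\eqref{eq:var}.

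Let $\xi$ be the midpoint of the two means. Applying Cauchy--Schwarz to $d=\int(T-\xi)(dP-dQ)$ gives $d^2\le2\TV(P,Q)\,(\Var_P[T]+\Var_Q[T]+d^2/2)$. With~\eqref{eq:etalow} and~\eqref{eq:var} we obtain
\[
\frac1{\TV(P,Q)}\le1+O\big(\eta^{-1}+n^{-1}+\eta^{-1/r}\big)\enspace.
\]
The right-hand side is $O(1)$, and it tends to $1$ when $n,\eta\to\infty$.
\end{proof}

\subsection{The quadratic attack}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Write the polynomial of user $i$ as $f_i(X)=x_i+Xp_i(X)$, where $p_i$ is uniform of degree at most $t-1$. The view determines the values of $F=\sum_if_i^2$ at $\alpha_1,\ldots,\alpha_m$. If $m>2t$, interpolation gives $F(0)=\sum_ix_i^2$.

For $m\ge2t$, choose a nonzero $\lambda\in\F^{2t}$ such that $\beta_k=\sum_{j\le2t}\lambda_j\alpha_j^k$ vanishes for $0\le k\le2t-2$. Then $\beta_{-1}\ne0$, because Vandermonde matrices are invertible. The analyzer computes
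\[
\sum_{j\le2t}\lambda_j\alpha_j^{-2}F(\alpha_j)=\beta_{-2}\sum_ix_i^2+2\beta_{-1}\sum_ix_i\,p_i(0)\enspace.
\]
This is zero on the all-zero input and uniform on the input $(1,-1,0,\ldots,0)$.
\end{proof}

\subsection{Too few shufflers}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Suppose first that $r\le2b$. Take $y\in v+C$ vanishing on $t$ coordinates, and split its support into sets $B_1,B_2$ of size at most $b$. In one execution all inputs are zero, and each shuffler $j\in B_1$ adds $y_j$ to the share of user $1$ before shuffling. In another, user $1$ holds $1$, and each shuffler $j\in B_2$ subtracts $y_j$ from that user's share. The analyzer sees the same distribution in both, so it errs with probability at least $1/2$ in one of them.

Otherwise $t\le2b+1\le r$, so $m\ge2t$. Keep only $2t-1$ columns and corrupt $b'=\min\{b,t-1\}\ge(t-1)/2$ of them. Theorem~\ref{thm:main} applies to this shorter scheme, for which $\eta_{b'}\ge q^{t-1}/n^{2t-2-b'}\ge1$. Hence $\Delta_b=\Omega(1)$.
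\end{proof}

\section{Proof of the Explicit Bound}

For $y\in\F^n$ let $M(y)$ be the number of distinct rearrangements of $y$.

\begin{lemma}\label{lem:types}
With $\gamma$ as in Theorem~\ref{thm:explicit}, $\sum_{y\in\F^n}M(y)^{-1-\gamma}\le2q$.
\end{lemma}

\begin{proof}
The sum equals the sum of $M^{-\gamma}$ over multisets of size $n$. A multiset with $k$ distinct elements is given by one of $\binom qk\le q^k/k!$ supports and a composition $n=n_1+\cdots+n_k$ into positive parts, and it has $M=n!/\prod_in_i!$.

For every $L\ge1$ we have $\sum_{i=1}^Li!(L+1-i)!\le4\,L!$, since the end terms equal $L!$ and the others are at most $2(L-1)!$. By induction on $k$, the sum of $\prod_in_i!$ over compositions is at most $4^{k-1}(n-k+1)!$. Moreover, each composition has $M\ge n!/(n-k+1)!\ge(n/e)^{k-1}$. As $\gamma\ge1$, the sum of $M^{-\gamma}=M^{-1}M^{1-\gamma}$ over compositions is at most $(4(e/n)^\gamma)^{k-1}\le q^{1-k}$. The total is at most $q\sum_{k\ge1}1/k!\le2q$.
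\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $\beta=h-(2+\gamma)r$, so that $\beta\ge(2\sigma+r)/\log_2n>0$. Let $A\in D^n$ be non-constant, and let $M_1,\ldots,M_h$ be the numbers of rearrangements of its honest columns. Then $|\mathcal O(A)|=\prod_jM_j$. Any $r$ columns determine an element of $D^n$, so $|\mathcal O(A)\cap D^n|$ is at most the product of the $r$ smallest $M_j$. The contribution of $A$ to $Z$ is therefore at most $G^{-(h-r)}$, where $G$ is the geometric mean of the $h-r$ largest $M_j$.

Two distinct rows of $A$ differ in at least $t+1-b=h-r+1$ honest columns, and each of these has $M_j\ge n$. Thus $G\ge n$. Also, $G$ is at least the geometric mean of all the $M_j$. For a uniformly random set $S$ of $r$ honest columns, the AM--GM inequality gives
\[
G^{-(h-r)}\le n^{-\beta}\prod_{j=1}^hM_j^{-(1+\gamma)r/h}\le n^{-\beta}\,\Ex_S\prod_{j\in S}M_j^{-1-\gamma}\enspace.
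\]
As $A$ ranges over $D^n$, its columns in $S$ range over $(\F^n)^r$, each value occurring once. Lemma~\ref{lem:types} gives $Z\le n^{-\beta}(2q)^r$. By Lemma~\ref{lem:fourier}, $\Delta_b^2\le2^rn^{-\beta}\le2^{-2\sigma}$.
\end{proof}

\end{document}
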